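# Optimal Regret for Online Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online unconstrained submodular maximization (online USM), an algorithm repeatedly picks a subset of $[n]$ and only then learns the submodular function, with values in $[0,1]$, that determines its reward. Roughgarden and Wang gave a polynomial-time algorithm with $\frac12$-regret $O(n\sqrt T)$ over $T$ rounds, and Harvey, Liaw and Soma improved the bound to $O(\sqrt{nT})$. We give a polynomial-time algorithm with expected $\frac12$-regret $O(n)$ for every horizon, even against an adaptive adversary. For $n\ge4$, every algorithm has $\frac12$-regret $\Omega(\min\{n,T\})$, so the optimal bound is $\Theta(\min\{n,T\})$, with or without a limit on computation. The $O(n)$ bound holds even when the factor $\frac12$ is raised to $\frac12+\Omega(1/n^2)$.

The main tool is a mirror descent subroutine regularized by a changing graph. The graph tells the algorithm both where to learn slowly and which pairs of elements to correlate negatively.

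## 1 Introduction

**Submodular optimization.** A function $f:2^{[n]}\to\mathbb R_+$ is *submodular* if the marginal value $f(S\cup\{i\})-f(S)$ of an element $i\notin S$ never increases as $S$ grows. Cut functions of directed graphs are examples. Maximizing such a function over all subsets is the USM problem. The factor $\frac12$ is achievable in polynomial time (Buchbinder et al., 2015), and any larger constant requires exponentially many value queries (Feige et al., 2011).

**Online learning.** With $N$ actions and rewards in $[0,1]$, matching the best fixed action costs regret of order $\sqrt{T\log N}$. Matching half of its reward is much cheaper: multiplicative weights with a constant learning rate loses only $O(\log N)$, whatever the horizon (see Cesa-Bianchi and Lugosi, 2006). When the actions are the subsets of $[n]$, this loss is $O(n)$, but each round takes exponential time.

**Online USM.** We use the model of Roughgarden and Wang (2018). Round $t=1,\dots,T$ proceeds as follows.

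- The algorithm commits to a distribution over subsets of $[n]$.
- The adversary, who knows this distribution and the past, selects a submodular $f^t:2^{[n]}\to[0,1]$.
- A set $S^t$ is drawn from the distribution. The algorithm earns $f^t(S^t)$ and receives value-oracle access to $f^t$.

The *expected $\alpha$-regret* is
$$\mathbb E\Big[\alpha\max_{O\subseteq[n]}\sum_{t=1}^T f^t(O)-\sum_{t=1}^T f^t(S^t)\Big].$$
An algorithm is *efficient* if each round uses $\mathrm{poly}(n)$ value queries, arithmetic operations (including roots) and uniform random draws. As usual, function values have $\mathrm{poly}(n)$ bits.

Roughgarden and Wang showed that $\frac12$ is the best constant factor for efficient algorithms, and attained it with regret $O(n\sqrt T)$. To our knowledge, the best bound since is the $O(\sqrt{nT})$ of Harvey et al. (2020). This leaves a question:

> *How small can the $\frac12$-regret of an efficient algorithm be?*

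We answer it up to an absolute constant:

> *For all $n\ge4$ and $T\ge1$, the optimal expected $\frac12$-regret is $\Theta(\min\{n,T\})$. An efficient algorithm that does not know $T$ attains it.*

We have not optimized the constants or the running time. The algorithm makes $O(n^{10})$ queries per round, compared with $O(n)$ for that of Roughgarden and Wang.

**Offline-to-online reductions.** One way to remove the dependence on $T$ is to spend part of the approximation factor. Given a margin $\delta$ in the factor, a regret term $\sqrt{n\cdot\mathrm{OPT}}$ can be traded for $O(n/\delta)$. Quinn and Aggarwal (2026) obtain horizon-free bounds for many combinatorial problems through trades of this kind. For USM at the factor $\frac12$, the hardness result forces $\delta=o(1)$, so such a trade does not give $O(n)$. Our algorithm instead finds, in each round, a surplus that matches the cost of learning in that round.

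### 1.1 Related Work

The algorithms of Roughgarden and Wang (2018) and Harvey et al. (2020) adapt the double greedy algorithm of Buchbinder et al. (2015). Niazadeh et al. (2021) convert a broad class of greedy algorithms into online ones, and also treat bandit feedback. For USM with bandit feedback, Quinn and Aggarwal (2026) obtain $\frac12$-regret $O(n^{2/3}T^{2/3})$, and horizon-free regret at each fixed factor below $\frac12$.

The closest tool to ours is an inequality of Ene and Nguyen (2026), derived independently by Quinn and Aggarwal (2026). For a point of $[\frac14,\frac34]^n$, it bounds the shortfall from half the optimum by a linear term minus a quadratic one. The associated rounding appears in work of Trevisan (1998) on directed cuts. Our Lemma 2.1 builds on this inequality and extracts a second surplus term. Estimates (B.1) and (B.6) in its proof are analogues of estimates of Ene and Nguyen.

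Several other ingredients are known. The benefit of negatively correlating two elements underlies pipage rounding (Calinescu et al., 2011). Herbster and Pontil (2006) use graph Laplacians and effective resistances in online prediction. Our determinant count is the argument used for online Newton steps (Hazan et al., 2007) and online row sampling (Cohen et al., 2016).

### 1.2 Our Techniques

After linearization, an $O(n)$ bound calls for a constant learning rate. A constant rate has a second-order cost in every round, and the proof must pay for it.

The first phase (Theorem 2.3) identifies three sources of payment. The algorithm has a surplus when its inclusion probabilities are far from $\frac12$. It has another when strongly interacting elements lie on the same side of the comparator $O$. It can also create a surplus by choosing exactly one element from an interacting pair. We collect these in a linear game, the *USM Pairing Subproblem*.

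The second phase (Theorem 3.1) solves this game. The subroutine joins interacting elements by *springs*, which resist moving their two coordinates in the same direction. A spring is harmless if $O$ separates its endpoints, and otherwise the second surplus pays for it. If a coordinate remains free to move despite its springs, then it moves opposite to its neighbors, and pairing it with them pays for the movement. Overstretched springs break and release potential. This rule removes all logarithmic factors from the bound.

### 1.3 Organization

Section 2 gives the framework and the reduction. Section 3 gives the subroutine, the main result and the lower bound. Appendix A analyzes the subroutine, and Appendix B proves the two lemmas on submodular functions. Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change between occurrences.

## 2 An Online USM Framework

Let $F(x)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. We use the standard properties of this *multilinear extension*: $\partial_iF$ does not depend on $x_i$ and is nonincreasing in every coordinate, and $F$ is concave along nonnegative directions.

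Let $c=(\frac12,\dots,\frac12)$. For a set $O$, write $o$ for its indicator vector and $\sigma=2o-\mathbf 1$. Define the nonnegative quantities
$$W_{uv}=-\partial_u\partial_vF(c),\qquad \kappa_u=\int_0^{1/2}\big(\partial_uF(x\mathbf 1)-\partial_uF((1-x)\mathbf 1)\big)\,dx,$$
and let
$$\mathrm{gap}(O)=2F(c)+\langle\nabla F(c),o-c\rangle-f(O).$$
Appendix B.2 shows that $\mathrm{gap}(O)\ge0$.

**Lemma 2.1.** *There are absolute constants $\varepsilon\in(0,\frac1{27}]$ and $c_1,C_1>0$ with the following property. Let $f:2^{[n]}\to[0,1]$ be submodular, let $y\in[-1,1]^n$, and put $z=c+\frac{y}{4(1-\varepsilon)}$. There is a vector $g=g(f,y)$ such that, for every $O$,*
$$f(O)-2(1-\varepsilon)F(z)-2\varepsilon F(c)\le C_1\langle g,\sigma-y\rangle-c_1\Big(\mathrm{gap}(O)+\sum_u\kappa_uy_u^2\Big).$$
*It satisfies $|g_u|\le(|\partial_uF(c)|+\kappa_u)/10$ and $\|g\|_1\le1$. Each $g_u$ is the mean of a random variable of magnitude at most $C\max f$ that can be sampled efficiently with $O(1)$ value queries.*

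A *fractional matching* $M$ gives each unordered pair a weight $M_{uv}\ge0$, with total weight at most $1$ at each element. To *sample* it, mark each pair independently with probability $M_{uv}/4$, and keep the marked pairs that meet no other marked pair. To *play* a matching, choose one uniformly random endpoint of each pair and include each unmatched element with probability $\frac12$, all independently.

> **Algorithm 1: Online USM Framework.** In each round:
>
> 1. Obtain $y\in[-1,1]^n$ and a fractional matching $M$ from the subroutine.
> 2. Choose the set as follows.
>    - With probability $1-\varepsilon$, include each $u$ independently with probability $z_u=\frac12+\frac{y_u}{4(1-\varepsilon)}$.
>    - With probability $\varepsilon/2$, play a matching sampled from $M$.
>    - With probability $\varepsilon/2$, play a matching consisting of one uniformly random pair.
> 3. Receive $f$. Estimate each entry of $g(f,y)$ and of $W$ from $Cn^8$ samples. Scale the estimate $\hat g$ down if needed so that $\|\hat g\|_1\le1$.
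> 4. Report $(\hat g,\hat W)$ to the subroutine.

### 2.1 The USM Pairing Subproblem

In each round the subroutine chooses $y\in[-1,1]^n$ and a fractional matching $M$. An adaptive adversary then reveals a vector $g$ with $\|g\|_1\le1$ and weights $W_{uv}\ge0$ on the pairs. For $\sigma\in\{-1,1\}^n$, put
$$D_u=\sum_{v\neq u}W_{uv},\qquad \omega_u=\sum_{v\ne u:\ \sigma_v=\sigma_u}W_{uv}.$$
The round's *allowance* $A(\sigma)$ is the least $A\ge0$ that satisfies all of the following.

- **(P1)** $|g_u|\le D_u+A$ for every $u$.
- **(P2)** $\sum_u(|g_u|-A)_+\,y_u^2\le A$.
- **(P3)** $\sum_ua_u\omega_u\le A+\|a\|_2^{25}$ for all $a\ge0$ with $\|a\|_2\le1$.
- **(P4)** $\sum_{\{u,v\}}m_{uv}W_{uv}\le A+\|m\|_2^{25}$ for all pair weights $0\le m\le M$ with $\|m\|_2\le1$.
- **(P5)** $\|g\|_1\le n^2A$.

Conditions (P2)–(P4) correspond to the three surpluses of Section 1.2. The exponent $25$ is simply large enough for Appendix A. For $\eta>0$, the subroutine's *$\eta$-discounted regret* is
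$$\max_{\sigma\in\{-1,1\}^n}\ \sum_{t=1}^T\Big(\langle g^t,\sigma-y^t\rangle-\eta A^t(\sigma)\Big).$$

We now relate the allowance to a submodular function $f$. Let $F(c)+G(M)$ be the expected value of playing a matching sampled from $M$, and let $F(c)+G_0$ be that of playing one uniformly random pair. By submodularity, adding a pair to a matching cannot lower the expected value. Hence $G(M)\ge0$. A single pair $\{u,v\}$ gains $W_{uv}/4$, so $G_0=\sum_uD_u/(4n(n-1))$. Define the total surplus
$$\mathrm{sur}(O)=\mathrm{gap}(O)+\sum_u\kappa_uy_u^2+G(M)+G_0.$$

**Lemma 2.2.** *There is an absolute constant $C_2$ such that, for the exact $g=g(f,y)$ and $W$, and for every $M$ and $O$,*
$$A(\sigma)\le C_2\,\mathrm{sur}(O)\qquad\text{and}\qquad\max f\le C_2n^2\,\mathrm{sur}(O).$$

The two lemmas give the reduction.

**Theorem 2.3.** *There are absolute constants $\eta\in(0,1]$ and $c_0>0$ such that, if the subroutine has expected $\eta$-discounted regret at most $R$, then Algorithm 1 has expected $(\frac12+\frac{c_0}{n^2})$-regret at most $C_1R/2$.*

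*Proof.* Fix a round, and condition on the past and on $f$. The expected reward is
$$\bar f=(1-\varepsilon)F(z)+\varepsilon F(c)+\tfrac\varepsilon2\big(G(M)+G_0\big).$$
With $c_2=\min\{c_1,\varepsilon\}$, Lemma 2.1 gives
$$f(O)-2\bar f\le C_1\langle g,\sigma-y\rangle-c_2\,\mathrm{sur}(O).$$
Set $\eta=\min\{1,c_2/(2C_1C_2)\}$ and $c_0=c_2/(8C_2)$. By Lemma 2.2,
$$c_2\,\mathrm{sur}(O)\ge C_1\eta A(\sigma)+4c_0\max f/n^2.$$

Let $\mathrm{err}=\|g-\hat g\|_1+\sum_{u}\sum_{v\ne u}|W_{uv}-\hat W_{uv}|$. The samples for $W_{uv}$ are negated second differences of $f$, so $\hat W\ge0$. Each of (P1)–(P5) holds for the estimates with $A(\sigma)+\mathrm{err}$ in place of $A$. Their allowance therefore satisfies $\hat A(\sigma)\le A(\sigma)+\mathrm{err}$. Hence, for all $O$ simultaneously,
$$\Big(1+\frac{2c_0}{n^2}\Big)f(O)-2\bar f\le C_1\big(\langle\hat g,\sigma-y\rangle-\eta\hat A(\sigma)\big)+\Big(3C_1\,\mathrm{err}-\frac{2c_0\max f}{n^2}\Big).$$

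With $N$ samples per entry, $\mathbb E[\mathrm{err}]\le Cn^2\max f/\sqrt N$; the rescaling of $\hat g$ at most doubles its error. Take $N$ to be a large enough multiple of $n^8$. Then the last bracket, which does not depend on $O$, has nonpositive conditional expectation. Sum over rounds, maximize over $O$, take expectations and divide by two. ∎

Online gradient ascent, which ignores the allowance, has $R=O(\sqrt{nT})$. This recovers the bound of Harvey et al. (2020).

## 3 An Algorithm with Optimal $\frac12$-Regret for Online USM

The subroutine has two constant parameters, $\pi\in(0,1]$ and $\Lambda\ge8$. Its state is a point $y$ and a multiset of *live springs*. A spring $e$ consists of a pair $\{u,v\}$ and a *stiffness* $k_e\ge1$. Let $b_e=b_{uv}$ be the indicator vector of the pair. The *tension* of the spring is $\tau_e=k_e\langle b_e,y\rangle$. Define
$$L=\sum_{e\text{ live}}k_eb_eb_e^\top,\qquad K=(I+L/\Lambda)^{-1},\qquad \rho_{uv}=\tfrac12\,b_{uv}^\top Kb_{uv}\in(0,1],$$
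$$H_0(x)=\Lambda\sum_u\Big(\tfrac12x_u^2+|x_u|^{4/3}\Big),\qquad H(x)=H_0(x)+\tfrac12x^\top Lx.$$
Write $B_H(x,y)=H(x)-H(y)-\langle\nabla H(y),x-y\rangle$ for the Bregman divergence.

> **Algorithm 2: USM Springs.** Start with $y=0$ and no springs. In each round:
>
> 1. Compute $K$ and $\rho$, which stay fixed for the round. Output $y$ and $M_{uv}=|K_{uv}|$. Receive $(g,W)$.
> 2. Let $\mu_u=\min\{|g_u|^{3/2},K_{uu}\}$. Call $u$ *active* if $D_u\ge|g_u|/2$ and $\mu_u\ge n^{-2}$.
> 3. Propose at most one spring $e$. Each ordered pair $(u,v)$ with $u$ active and $\rho_{uv}\ge\mu_u/4$ is selected with probability $\pi|g_u|\mu_u^{2/5}W_{uv}/D_u$. Its stiffness $k_e$ is the power of two in $[\rho_{uv}^{-3/5},2\rho_{uv}^{-3/5})$.
> 4. Set $\tilde g=g$. If a spring is proposed and $|\tau_e|\le1$, *attach* it, making it live and updating $L$ and $H$. If one is proposed and $|\tau_e|>1$, *push* instead: set $\tilde g=g-\operatorname{sign}(\tau_e)\,b_e$.
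> 5. Replace $y$ by the maximizer of $\langle\tilde g,x\rangle-B_H(x,y)$ over $x\in[-1,1]^n$.
> 6. *Break* (delete) every live spring that now has $|\tau_e|>2$.

The probabilities in Step 3 sum to at most $\pi\|g\|_1\le1$. In each row of $I+L/\Lambda$, the diagonal entry exceeds the sum of the other entries by one, and all entries are nonnegative. Thus $\|Kx\|_\infty\le\|x\|_\infty$ for all $x$, and $M$ is a fractional matching.

**Theorem 3.1.** *For every constant $\eta\in(0,1]$ there are constants $\pi,\Lambda$ for which USM Springs has expected $\eta$-discounted regret $O(n)$, for every $T$. The bound persists when Step 5 is solved approximately, in time polynomial in $n$ and, if $g\ne0$, in $\log(1/\|g\|_1)$.*

The proof is in Appendix A. Our main result follows.

**Corollary 3.2.** *Algorithm 1 with USM Springs is efficient and has expected $(\frac12+\frac{c_0}{n^2})$-regret $O(n)$ against every adaptive adversary. In particular, its expected $\frac12$-regret is $O(\min\{n,T\})$.*

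*Proof.* The regret bound follows from Theorems 2.3 and 3.1. The $\frac12$-regret is also at most $T/2$.

For efficiency we must keep $\hat g$ from being extremely small. Let $\phi$ be the largest value of $f$ on a set of size at most one. If $\phi=0$, then $f\equiv0$ and $\hat g=0$. Otherwise, before rescaling, round the entries of $\hat g$ to multiples of $\phi/(Cn^4)$. For large $C$ this fits within the error budget of Theorem 2.3. Afterwards either $\hat g=0$ or $\log(1/\|\hat g\|_1)\le\mathrm{poly}(n)$. ∎

**Theorem 3.3.** *Let $n\ge4$. Every algorithm, efficient or not, has expected $\frac12$-regret at least $\frac16\min\{\lfloor n/4\rfloor,T\}$ on some fixed sequence of functions.*

*Proof.* Let $m=\min\{\lfloor n/4\rfloor,T\}$, and draw distinct elements $u_1,v_1,\dots,u_m,v_m$ uniformly at random. For $t\le m$, let $f^t(S)=\mathbf 1[u_t\in S,\ v_t\notin S]$, the cut function of one directed edge. Let the later functions be zero. The set $\{u_1,\dots,u_m\}$ earns $m$.

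In round $t\le m$, the edge is uniform among the $r\ge4$ unused elements. A set containing $j$ of them earns $\frac{j(r-j)}{r(r-1)}\le\frac13$ in expectation. The expected $\frac12$-regret is therefore at least $\frac m2-\frac m3$, and some fixed sequence achieves this. ∎

## A Proof of Theorem 3.1

We assume that Step 5 is exact until the last paragraph. Fix $\sigma$, and call a spring on $\{u,v\}$ *wrong* if $\sigma_u=\sigma_v$. Let $I_e$ indicate this, so that $|\langle b_e,\sigma\rangle|=2I_e$. Within a round, write
$$A=A(\sigma),\qquad U=\sum_{u\text{ active}}|g_u|\mu_u.$$

**Lemma A.1.** *At all times $\sum_{e\text{ live}}1/k_e\le C\Lambda n$. The number of live springs and their stiffnesses are polynomial in $n$.*

*Proof.* Fix $k=2^j$. List the live springs of stiffness $k$ in order of attachment, with vectors $b_1,\dots,b_N$. Put $P_i=I+\frac k\Lambda\sum_{l\le i}b_lb_l^\top$.

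When spring $i$ was proposed, the earlier springs in this list were live, so $K\preceq P_{i-1}^{-1}$. The choice of stiffness then gives $b_i^\top P_{i-1}^{-1}b_i\ge2k^{-5/3}$. By the matrix determinant lemma, and by the AM–GM inequality for the eigenvalues,
$$\exp\big(Nk^{-2/3}/\Lambda\big)\le\big(1+2k^{-2/3}/\Lambda\big)^N\le\det P_N\le\Big(1+\frac{2kN}{\Lambda n}\Big)^n.$$
Thus $x=N/(\Lambda nk^{2/3})$ satisfies $x\le\ln(1+2k^{5/3}x)$, which implies $x\le C(1+j)$. Hence $N/k\le C\Lambda n(1+j)2^{-j/3}$, and we sum over $j\ge0$.

Finally, every proposal has $\rho_{uv}\ge1/(4n^2)$, so $k\le Cn^{6/5}$. ∎

**Lemma A.2.** *Step 5 changes the tension of each live spring by at most $3$.*

*Proof.* Let $\Delta$ be the change in $y$. Optimality in coordinate $i$, together with the convexity and separability of $H_0$, gives $(\tilde g-L\Delta)_i\,\Delta_i\ge0$.

Consider a live spring $e$ on $\{u,v\}$ with $\Delta_u+\Delta_v\ne0$. Put
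$$\chi_i=\operatorname{sign}(\Delta_i)\,\mathbf 1\big[|\Delta_i|\ge\max\{|\Delta_u|,|\Delta_v|\}\big].$$
Then
$$\sum_{e'\text{ live}}k_{e'}\langle b_{e'},\chi\rangle\langle b_{e'},\Delta\rangle=\langle\chi,L\Delta\rangle\le\langle\chi,\tilde g\rangle\le3.$$
Since $\chi_i$ is an odd nondecreasing function of $\Delta_i$, every summand is nonnegative. Also $|\chi_u+\chi_v|\ge1$. Hence $k_e|\langle b_e,\Delta\rangle|\le3$. ∎

Tensions are therefore at most $2$ in absolute value between rounds, and at most $5$ when springs break. We use the bound $6$, to leave room for numerical error.

The next lemma bounds the second-order cost of a step.

**Lemma A.3.** *The change $\Delta$ in Step 5 satisfies*
$$\langle\tilde g,\Delta\rangle-B_H(y+\Delta,y)\le\frac C\Lambda(A+U),$$
*with an additional term $1/(2k_e)$ on the right in a round that pushes a spring $e$.*

*Proof.* Let $\varphi(x)=|x|^{4/3}$. Ignoring a newly attached spring only decreases the divergence, so
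$$B_H(y+\Delta,y)\ge\tfrac\Lambda2\Delta^\top K^{-1}\Delta+\Lambda\sum_uB_\varphi(y_u+\Delta_u,y_u).$$

Take any $J\subseteq[n]$, and let $g_J$ be the restriction of $g$ to $J$. Set $g_J$, together with the push if there is one, against the quadratic term. The resulting contribution is at most
$$\frac1{2\Lambda}(g_J\pm b_e)^\top K(g_J\pm b_e)\le\frac1\Lambda\Big(\sum_{u\in J}|g_u|K_{uu}+2\rho_e\Big),$$
where the terms involving $e$ occur only for a push. We used $g_J^\top Kg_J\le(\sum_J|g_u|\sqrt{K_{uu}})^2$, Cauchy–Schwarz and $\|g\|_1\le1$. Since $\rho_e\le\rho_e^{3/5}<2/k_e$ and $\Lambda\ge8$, we have $2\rho_e/\Lambda\le1/(2k_e)$.

For $u\notin J$, Taylor's formula gives
$$B_\varphi(y_u+\Delta_u,y_u)\ge\tfrac29\Delta_u^2(|y_u|+|\Delta_u|)^{-2/3}\ge\tfrac18\min\{\Delta_u^2|y_u|^{-2/3},\,|\Delta_u|^{4/3}\}.$$
Maximizing over $\Delta_u$,
$$g_u\Delta_u-\Lambda B_\varphi(y_u+\Delta_u,y_u)\le\frac C\Lambda\big(g_u^2|y_u|^{2/3}+g_u^4\big)\le\frac C\Lambda|g_u|\min\{|g_u|,\ y_u^2+|g_u|^{3/2}\}.$$
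The last step uses $|g_u||y_u|^{2/3}=(y_u^2)^{1/3}(|g_u|^{3/2})^{2/3}$.

With the best choice of $J$, the total apart from the push is at most
$$\frac C\Lambda\sum_u|g_u|\min\{|g_u|,\ y_u^2+\mu_u\}.$$
Elements with $|g_u|\le2A$ contribute at most $2A$ to this sum. For the other elements, (P2) gives $\sum|g_u|y_u^2\le2A$, and (P1) gives $D_u\ge|g_u|/2$. Each of them is thus active or has $\mu_u<n^{-2}$. By (P5), their terms $|g_u|\mu_u$ add up to at most $U+A$. ∎

We can now show that each proposal earns a credit, at the risk of being wrong.

**Lemma A.4.** *On every run and for every $\sigma$,*
$$\sum_t\langle g^t,\sigma-y^t\rangle\le C\Lambda n+\frac C\Lambda\sum_t(A^t+U^t)+\sum_{e\text{ proposed}}\Big(14I_e-\frac1{2k_e}\Big).$$

*Proof.* We use the potential
$$\Phi=B_H(\sigma,y)-\tfrac12\sigma^\top L\sigma=B_{H_0}(\sigma,y)+\sum_{e\text{ live}}\Big(\frac{\tau_e^2}{2k_e}-\tau_e\langle b_e,\sigma\rangle\Big).$$
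It starts at $\frac32\Lambda n$ and ends at no less than $-4\sum_{e\text{ live}}I_e$. The matrix $L$ is fixed during Step 5, so optimality and the three-point identity for Bregman divergences give
$$\langle\tilde g,\sigma-y\rangle\le\Phi_{\rm before}-\Phi_{\rm after}+\langle\tilde g,\Delta\rangle-B_H(y+\Delta,y).$$
Apply Lemma A.3, sum over rounds, and collect the terms that belong to each proposal.

- *A pushed spring.* Here $\langle g-\tilde g,\sigma-y\rangle\le2I_e-1/k_e$. With the extra term in Lemma A.3, the total is at most $2I_e-1/(2k_e)$.
- *A spring that is attached and later breaks.* Attachment raises $\Phi$ by at most $1/(2k_e)+2I_e$. Breaking raises it by at most $-2/k_e+12I_e$. The total is at most $14I_e-3/(2k_e)$.
- *A spring that is live at the end.* Attachment and the final potential contribute at most $6I_e+1/(2k_e)$. This exceeds the claimed term by at most $1/k_e$, and Lemma A.1 bounds the total excess. ∎

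It remains to show that the credits pay for $U$. In the next lemma we condition on everything before Step 3. Let $p(\sigma)$ be the probability of a wrong proposal. Let $q$ be the expectation of $1/k_e$, counted as zero when nothing is proposed.

**Lemma A.5.** *For every $\lambda\in(0,1]$,*
$$p(\sigma)\le2\pi\big(A/\lambda+\lambda U\big),\qquad q\ge\frac\pi5\Big(U-16\big(A/\lambda+\lambda U\big)\Big).$$

*Proof.* We may assume that some element is active. In this proof set $\mu_u=0$ for inactive $u$, and let $\mu_*=\max_u\mu_u$. From $\mu_u^{2/3}\le|g_u|$ we obtain
$$U\ge\mu_*^{5/3},\qquad\sum_u\mu_u^{4/5}\le\mu_*^{2/15},\qquad\sum_u\mu_u\le\mu_*^{1/3}.$$

Take $a_u=\lambda\mu_u^{2/5}$. Then $\|a\|_2\le1$ and $\|a\|_2^{25}\le\lambda^{25}\mu_*^{5/3}\le\lambda^2U$. Active elements have $|g_u|\le2D_u$, so $p(\sigma)\le2\pi\sum_u\mu_u^{2/5}\omega_u$. The first claim now follows from (P3).

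Say that $v$ is *close to* $u$ if $\rho_{uv}<\mu_u/4$. In that case $K_{uu}+K_{vv}+2K_{uv}<K_{uu}/2$, and so $M_{uv}\ge\mu_u/4$. Define
$$m_{uv}=\frac\lambda8\big(\mu_u\mathbf 1[v\text{ close to }u]+\mu_v\mathbf 1[u\text{ close to }v]\big)\le\lambda M_{uv}.$$
Then
$$\|m\|_2^2\le\lambda\sum_{\{u,v\}}m_{uv}M_{uv}\le\lambda^2\sum_u\mu_u\le\lambda^2\mu_*^{1/3},$$
so $\|m\|_2\le1$ and $\|m\|_2^{25}\le\lambda^2U$. By (P4),
$$\sum_u\mu_u\sum_{v\text{ close to }u}W_{uv}\le8\big(A/\lambda+\lambda U\big).$$
A proposal $(u,v)$ has $1/k_e\ge\frac12(\mu_u/4)^{3/5}\ge\mu_u^{3/5}/5$. Therefore
$$q\ge\frac\pi5\sum_{u\text{ active}}|g_u|\mu_u\Big(1-\sum_{v\text{ close to }u}\frac{W_{uv}}{D_u}\Big).$$
Using $|g_u|\le2D_u$ once more gives the second claim. ∎

*Proof of Theorem 3.1.* Against an adaptive adversary, the best $\sigma$ may depend on our coin flips. We therefore control wrong proposals for all $\sigma$ at once.

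Let $I^t(\sigma)$ indicate a wrong proposal in round $t$. A Bernoulli variable $I$ with mean $p$ has $\mathbb E\exp(I)\le\exp(2p)$. Hence $\exp\sum_t(I^t(\sigma)-2p^t(\sigma))$ has expectation at most $1$. Summing over $\sigma$ and applying Jensen's inequality,
$$\mathbb E\max_\sigma\sum_t\big(I^t(\sigma)-2p^t(\sigma)\big)\le n\ln2.$$
The difference $\sum_tq^t-\sum_{e\text{ proposed}}1/k_e$ has mean zero and does not involve $\sigma$.

By Lemma A.4, it is now enough to prove, for every round and every $\sigma$, that
$$\frac C\Lambda(A+U)+28p(\sigma)-\frac q2\le\frac\eta2A.$$
By Lemma A.5, the left side is at most
$$\frac C\Lambda(A+U)+58\pi\big(A/\lambda+\lambda U\big)-\frac{\pi}{10}U.$$
Choose $\lambda=1/1200$, then $\pi=\eta/10^6$, then $\Lambda\ge\max\{8,20C/\pi\}$. The coefficient of $U$ is nonpositive, and that of $A$ is at most $\eta/2$.

The unused half of the allowance covers numerical error. If $g=0$, nothing changes in the round. Otherwise, let Step 5 return a point of the cube within $\ell_\infty$ distance $\delta\le1$ of the maximizer. By Lemma A.1 and the second formula for $\Phi$, this changes each tension by at most $\mathrm{poly}(n)\,\delta$ and changes $\Phi$ by at most $\mathrm{poly}(n)\,\delta^{1/3}$. Take $\delta=\|g\|_1^3/\mathrm{poly}(n)$. The changes are then at most $1$ and $\eta\|g\|_1/(2n^2)\le\eta A/2$, respectively. The objective is strongly concave, so the ellipsoid method reaches this accuracy in time $\mathrm{poly}(n,\log(1/\delta))$. The other steps take polynomial time by Lemma A.1. ∎

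## B Proofs of Lemmas 2.1 and 2.2

Write $\bar O=[n]\setminus O$ and $\bar o=\mathbf 1-o$, and let $\circ$ denote the coordinatewise product. We will use two bounds:
$$\sum_u\kappa_u=2F(c)-f(\emptyset)-f([n])\le2,\qquad\|\nabla F(x)\|_1\le8\quad\text{for }x\in[\tfrac14,\tfrac34]^n.$$
The first follows by integrating along the diagonal. For the second, lower to $0$ all coordinates with positive partial derivative. By concavity, $F$ falls by at least a quarter of the sum of these derivatives, so that sum is at most $4$. The negative derivatives are handled by raising their coordinates to $1$.

### B.1 Proof of Lemma 2.1

Put $\xi=y/4$, $w=c+2\xi$ and $E=\sum_i\kappa_i\xi_i^2$. Note that $o-w=(\sigma-y)/2$. We run the double greedy analysis along two paths, chosen so that their unwanted terms cancel.

**Paths.** A *path* is a polynomial map $r:[0,1]\to\mathbb R^n$ with $r(1)=0$ and $\|r'(s)\|_\infty\le\frac38$ for all $s$. It determines the points
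$$X(s)=c+r(s)-\tfrac s2\mathbf 1,\qquad Y(s)=X(s)+s\mathbf 1,\qquad Z(s)=X(s)+so.$$
With $p=c-r'\in[\frac18,\frac78]^n$, we have $X'=-p$ and $Y'=\mathbf 1-p$. Also $X(1)=\mathbf 0$ and $Y(1)=\mathbf 1$. Thus all coordinates of $X$ and of $\mathbf 1-Y$ lie in $[\frac{1-s}8,1-s]$.

Let $\alpha=\nabla F(X)$ and $\beta=-\nabla F(Y)$, so that $\alpha+\beta\ge0$. Comparing $X$ and $Y$ with points of the diagonal and using the monotonicity of $\partial_iF$, we get
$$\kappa_i\le\int_0^1(\alpha_i+\beta_i)\,ds\le8\kappa_i,\qquad\int_0^1|\alpha_i-\partial_iF(c)|\,ds\le8\kappa_i,\qquad\int_0^1|\beta_i+\partial_iF(c)|\,ds\le8\kappa_i.\tag{B.1}$$
For the upper bounds, $\alpha_i$, $-\beta_i$ and $\partial_iF(c)$ all lie between $\partial_iF((1-x)\mathbf 1)$ and $\partial_iF(x\mathbf 1)$, where $x=\frac{1-s}8$. For the lower bound, use $X\le(1-s)\mathbf 1$ and $Y\ge s\mathbf 1$ on $s\ge\frac12$.

Put $\delta_i=\alpha_i-\partial_iF(Z)$ for $i\in O$, and $\delta_i=\beta_i+\partial_iF(Z)$ for $i\in\bar O$. These are nonnegative because $X\le Z\le Y$. Let $\delta=\sum_i\delta_i$, and define
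$$Q(s)=F(Z)+\tfrac12\big(F(X)+F(Y)\big).$$
Then $Q(0)=2F(c+r(0))$ and $Q(1)\ge f(O)$. Differentiation gives
$$Q'\le\sum_i\Big(o_i(1-p_i)\alpha_i+(1-o_i)p_i\beta_i-\tfrac12p_i\alpha_i-\tfrac12(1-p_i)\beta_i\Big)-\frac\delta8.$$
The sum is affine in $o$, with gradient $\gamma=(\mathbf 1-p)\circ\alpha-p\circ\beta$. Expanding it at $w$,
$$Q'\le\langle\gamma,o-w\rangle+\langle\xi+r',\alpha-\beta\rangle+2\sum_i\xi_ir_i'(\alpha_i+\beta_i)-\frac\delta8.\tag{B.2}$$
Write $J(s)=\langle\xi,\alpha-\beta\rangle$, with a subscript to indicate the path.

**The first path.** Let $h_i=\xi_i$ if $|\xi_i|\le\frac1{72}$, and $h_i=0$ otherwise. Take $r(s)=-18s(1-s)h$. Then $r(0)=0$, $\|r\|_\infty\le\frac1{16}$ and $X\le c\le Y$.

We first bound $Q(s)$ directly. Let $P^-$ agree with $c$ on $O$ and with $X$ on $\bar O$. Let $P^+$ agree with $Y$ on $O$ and with $c$ on $\bar O$. Since $P^-\le c\le P^+$, concavity gives
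$$F(P^-)+F(P^+)\le2F(c)+\langle\nabla F(c),\,r+s(o-c)\rangle.$$
We also have
$$P^-=\tfrac12(X+Z)-r\circ o,\qquad P^+=\tfrac12(Y+Z)-r\circ\bar o.$$
By concavity, the values of $F$ at the two midpoints add up to at least $Q(s)$. On the box $[X,Z]$ we have $\partial_iF\in[\alpha_i-\delta_i,\alpha_i]$ for $i\in O$. On the box $[Z,Y]$ we have $\partial_iF\in[-\beta_i,-\beta_i+\delta_i]$ for $i\in\bar O$. Hence
$$F(P^-)+F(P^+)\ge Q(s)-\sum_ir_i\big(o_i\alpha_i-(1-o_i)\beta_i\big)-\frac\delta{16}.$$
Combining the two bounds and expanding at $w$,
$$\begin{aligned}Q(s)-2F(c)\le{}&\langle s\nabla F(c)+r\circ(\alpha+\beta),\,o-w\rangle+\langle\nabla F(c),\,r+2s\xi\rangle\\&+\tfrac12\langle r,\alpha-\beta\rangle+2\sum_i\xi_ir_i(\alpha_i+\beta_i)+\frac\delta{16}.\end{aligned}\tag{B.3}$$

Each of the following is an upper bound on $f(O)-2F(c)$:
$$\langle\nabla F(c),o-w+2\xi\rangle-\mathrm{gap}(O),\qquad\int_0^1Q'\,ds,\qquad\int_0^1\big(Q-2F(c)+sQ'\big)\,ds.$$
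The first is the definition of the gap, and the other two equal $Q(1)-2F(c)$. Add them and apply (B.2) and (B.3). The total coefficient of $\delta$ is negative, so we drop it. The terms with $\xi_ir_i'$ and $\xi_ir_i$ integrate to at most $CE$, by (B.1). Since $\int_0^1r\,ds=-3h$, we obtain
$$3\big(f(O)-2F(c)\big)\le3\langle\gamma^{(1)},o-w\rangle-\mathrm{gap}(O)+CE+\sum_i\theta_i,$$
where
$$\gamma^{(1)}=\tfrac12\nabla F(c)+\tfrac13\int_0^1\big((1+s)\gamma+r\circ(\alpha+\beta)\big)\,ds,$$
$$\theta_i=3(\xi_i-h_i)\,\partial_iF(c)+\int_0^1\Big((1+s)(\xi_i+r_i')+\frac{r_i}2\Big)(\alpha_i-\beta_i)\,ds.$$

Let $\nu(s)=(45s^2+10s-17)/3$. Then $\int_0^1\nu\,ds=1$ and $|\nu|\le13$ on $[0,1]$. If $h_i=\xi_i$, direct substitution gives
$$\theta_i=3\xi_i\int_0^1\nu\,(\alpha_i-\beta_i)\,ds.$$
Otherwise $h_i=0$ and $|\xi_i|>\frac1{72}$. By (B.1), each side of this identity is then within $C|\xi_i|\kappa_i\le72C\xi_i^2\kappa_i$ of $6\xi_i\partial_iF(c)$. Consequently
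$$f(O)-2F(c)\le\langle\gamma^{(1)},o-w\rangle-\tfrac13\,\mathrm{gap}(O)+\int_0^1\nu J_1\,ds+CE.\tag{B.4}$$

**The second path.** Let $\varepsilon'=\varepsilon/(1-\varepsilon)\le\frac1{26}$. Define $r$ by $r(1)=0$ and $r'=-(1+\varepsilon'\nu)\xi$. This is a path because $1+\varepsilon'\nu\in[\frac12,\frac32]$, and it has $c+r(0)=z$. Let $\gamma^{(2)}=\int_0^1\gamma\,ds$ on this path. Integrating (B.2) and using the lower bound in (B.1),
$$f(O)-2F(z)\le\langle\gamma^{(2)},o-w\rangle-\varepsilon'\int_0^1\nu J_2\,ds-E.\tag{B.5}$$

**Comparing the paths.** We claim that, with $C$ independent of $\varepsilon$,
$$\int_0^1|J_1-J_2|\,ds\le CE.\tag{B.6}$$
Interpolate linearly between the two paths, with parameter $\lambda\in[0,1]$. Every interpolant is a path. The two paths differ in coordinate $j$ by at most $20(1-s)|\xi_j|$.

On an interpolant, put $N_{ij}=-\partial_i\partial_jF(X)-\partial_i\partial_jF(Y)$. This matrix is symmetric and nonnegative, and $(\alpha_i+\beta_i)'\ge\frac18\sum_jN_{ij}$. Therefore
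$$|\partial_\lambda J|\le20(1-s)\sum_{i,j}N_{ij}|\xi_i||\xi_j|\le20(1-s)\sum_i\xi_i^2\sum_jN_{ij}\le160(1-s)\sum_i\xi_i^2(\alpha_i+\beta_i)'.$$
Since $\alpha_i+\beta_i=0$ at $s=0$, integration by parts gives
$$\int_0^1(1-s)(\alpha_i+\beta_i)'\,ds=\int_0^1(\alpha_i+\beta_i)\,ds\le8\kappa_i.$$
This proves (B.6).

**Conclusion.** Add $\varepsilon$ times (B.4) to $1-\varepsilon$ times (B.5), and apply (B.6):
$$f(O)-2(1-\varepsilon)F(z)-2\varepsilon F(c)\le\langle\varepsilon\gamma^{(1)}+(1-\varepsilon)\gamma^{(2)},o-w\rangle-\tfrac\varepsilon3\,\mathrm{gap}(O)-(1-C\varepsilon)E.$$
Fix $\varepsilon\le\frac1{27}$ with $C\varepsilon\le\frac12$, and set
$$g=\frac{\varepsilon\gamma^{(1)}+(1-\varepsilon)\gamma^{(2)}}{2C_1}.$$
This vector does not depend on $O$, and the inequality of the lemma holds with $c_1=\varepsilon/3$.

By (B.1), a large absolute $C_1$ ensures $|g_u|\le(|\partial_uF(c)|+\kappa_u)/10$. Hence $\|g\|_1\le(8+2)/10=1$. To sample $g_u$, draw $s$ uniformly and replace each of the five partial derivatives in its formula by the marginal value of $u$ on a corresponding random set. ∎

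### B.2 Proof of Lemma 2.2

We need a simple fact about polynomials.

**Lemma B.1.** *Let $P(t)=\sum_{k\ge1}P_kt^k$ be a polynomial with $|P|\le\delta$ on $[0,1]$. Suppose $|P_k|\le b\rho^k$ for all $k$, where $0\le\rho\le1$. Then $|P_1|\le2304\,\delta+b\rho^{25}/1000$.*

*Proof.* On $[0,\frac12]$, the truncation of $P$ to degree $24$ has magnitude at most $\delta+2^{-24}b\rho^{25}$. Markov's polynomial inequality states that a polynomial of degree at most $d$, on an interval of length $l$, has derivative at most $2d^2/l$ times its maximum magnitude there. Here $2d^2/l=2304$. ∎

**Decomposing the gap.** Let $x^-=o/2$ and $x^+=(\mathbf 1+o)/2$. The following four quantities are nonnegative by concavity. They are the slacks in local-search and sampling inequalities of the kind used by Feige et al. (2011).
$$\Gamma_1=F(c)-\tfrac12\langle\nabla F(c),\bar o\rangle-F(x^-),\qquad\Gamma_3=F(x^-)-\tfrac12\big(f(\emptyset)+f(O)\big),$$
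$$\Gamma_2=F(c)+\tfrac12\langle\nabla F(c),o\rangle-F(x^+),\qquad\Gamma_4=F(x^+)-\tfrac12\big(f([n])+f(O)\big).$$
Writing $\Gamma=\mathrm{gap}(O)$, we have
$$\Gamma=\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4+\tfrac12\big(f(\emptyset)+f([n])\big).$$
Replacing $f$ by $S\mapsto f([n]\setminus S)$ and $O$ by $\bar O$ preserves $\Gamma$, $W$, $\kappa$ and $|\partial_uF(c)|$. So each estimate below for elements of $O$ also holds for elements of $\bar O$.

**Condition (P3).** The function $V(x)=\sum_{i\in O}\partial_iF(x)$ is nonincreasing, and $-\partial_uV(c)=\omega_u$ for $u\in O$. Since $\Gamma_2=\int_0^{1/2}(V(c)-V(c+so))\,ds$, we have
$$0\le V(c)-V(c+x/4)\le4\Gamma\qquad\text{whenever }0\le x\le o.\tag{B.7}$$
Taking $x$ to be a unit coordinate vector shows that $\omega_u\le16\Gamma$.

Given $a$ as in (P3), let $P(t)=V(c)-V(c+t\,a\circ o/4)$. The multilinear polynomial $x\mapsto V(c+x/4)$ is bounded by $8$ on $[-1,1]^n$. By Parseval's identity, its coefficient vector has Euclidean norm at most $8$. Cauchy–Schwarz then gives $|P_k|\le8\|a\|_2^k$.

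Also $P_1=\frac14\sum_{u\in O}a_u\omega_u$. Apply Lemma B.1 with (B.7), and add the corresponding bound for $\bar O$:
$$\sum_ua_u\omega_u\le C\Gamma+\|a\|_2^{25}.$$

**Conditions (P1) and (P2).** Fix $u\in O$. Let $F_0$ and $F_1$ be $F$ with $x_u$ fixed at $0$ and at $1$. Put $d=F_1-F_0=\partial_uF$ and $\omega_u'=D_u-\omega_u$.

For $j\in\{0,1\}$, the function
$$s\mapsto F_j(c)-s\langle\nabla F_j(c),\bar o\rangle-F_j(c-s\bar o)$$
is nonnegative and nondecreasing on $[0,\frac12]$. At $s=\frac12$ the two functions have average $\Gamma_1$. Subtracting one from the other,
$$|d(c-s\bar o)-d(c)-s\omega_u'|\le2\Gamma_1\qquad(0\le s\le\tfrac12).\tag{B.8}$$
By monotonicity, $d(c-\bar o/4)-d(c)\le d(\frac14\mathbf 1)-d(\frac34\mathbf 1)\le4\kappa_u$. Together with (B.8) and $\omega_u\le16\Gamma$, this gives
$$D_u\le16\kappa_u+24\Gamma.\tag{B.9}$$

Next we bound the range of $d$ through three inequalities.

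- We have $F(x^-)=F_1(x^-)-\frac12d(x^-)$. Concavity gives $F_1(x^-)\ge\frac12(f(\emptyset)+d(\mathbf 0)+f(O))$. Hence $d(\mathbf 0)\le d(x^-)+2\Gamma_3$.
- We have $\Gamma_2=F_1(c)+\frac12\langle\nabla F_0(c),o\rangle-\frac14\omega_u-F_1(x^+)$. Concavity gives $\frac12\langle\nabla F_0(c),o\rangle\ge F_0(x^+)-F_0(c)$. Hence $d(x^+)\ge d(c)-\frac14\omega_u-\Gamma_2$.
- We have $\Gamma_4=F_1(x^+)-\frac12(F_1(\mathbf 1)+F_1(o))$, and the same expression in $F_0$ is nonnegative. Since $d(o)\le d(\mathbf 0)$, it follows that $d(\mathbf 1)\ge2d(x^+)-d(\mathbf 0)-2\Gamma_4$.

Combining these with (B.8) at $s=\frac12$,
$$d(\mathbf 0)-d(\mathbf 1)\le2\big(d(\mathbf 0)-d(x^+)\big)+2\Gamma_4\le D_u+4\Gamma.$$
Because $f\ge0$, we have $d(\mathbf 0)\ge-f(\emptyset)\ge-2\Gamma$ and $d(\mathbf 1)\le f([n])\le2\Gamma$. Therefore
$$2\kappa_u\le D_u+4\Gamma,\qquad|\partial_uF(c)|\le D_u+6\Gamma.\tag{B.10}$$
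By Lemma 2.1 and (B.9),
$$|g_u|\le D_u+\Gamma\le16\kappa_u+25\Gamma.$$
So (P1) and (P2) hold whenever $A\ge25\,\mathrm{sur}(O)$.

**Condition (P4).** Let $m$ be as in (P4). Sample a matching $\mathcal M$ from $M$, and retain each pair $e\in\mathcal M$ independently with probability $tm_e/M_e$. Let $F(c)+P(t)$ be the expected value of playing the result. Adding pairs never lowers the expected value, so $0\le P\le G(M)$ on $[0,1]$.

Write $F(x)=\sum_S\hat f(S)\prod_{i\in S}(2x_i-1)$. Then $\sum_S\hat f(S)^2\le1$ and $\hat f(\{u,v\})=-W_{uv}/4$. When a fixed matching is played, the monomial for $S$ has mean $(-1)^k$ if $S$ is a union of $k$ of its pairs, and mean zero otherwise. Hence
$$P_k=(-1)^k\sum_{\mathcal N}\Pr[\mathcal N\subseteq\mathcal M]\ \hat f\big(\textstyle\bigcup\mathcal N\big)\displaystyle\prod_{e\in\mathcal N}\frac{m_e}{M_e},$$
where $\mathcal N$ ranges over matchings of $k$ pairs in the support of $M$.

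The probability is at most $\prod_{e\in\mathcal N}(M_e/4)$. A set of $2k$ elements is the union of at most $2^kk!$ matchings. By Cauchy–Schwarz,
$$|P_k|\le4^{-k}\big(\|m\|_2^{2k}/k!\big)^{1/2}\big(2^kk!\big)^{1/2}\le\|m\|_2^k.$$
A marked pair is kept with probability at least $\frac12$, so $\Pr[e\in\mathcal M]\ge M_e/8$ and $P_1\ge\frac1{32}\sum_em_eW_e$. Lemma B.1 now gives
$$\sum_em_eW_e\le C\,G(M)+\|m\|_2^{25}.$$

**Condition (P5) and the bound on $\max f$.** Since $\sum_uD_u\le4n^2G_0$,
$$\|g\|_1\le\sum_uD_u+n\Gamma\le Cn^2\,\mathrm{sur}(O).$$
Thus all five conditions hold with $A=C_2\,\mathrm{sur}(O)$, for a large enough absolute $C_2$.

Finally, a uniformly random set has expected value at least $\frac14\max f$ for every nonnegative submodular $f$ (Feige et al., 2011). With (B.10), this yields
$$\max f\le4F(c)=2\sum_u\kappa_u+2\big(f(\emptyset)+f([n])\big)\le\sum_uD_u+(4n+4)\Gamma\le C_2n^2\,\mathrm{sur}(O).\qquad∎$$
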